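# Second-order accurate confidence bands for a continuous distribution function with merged data

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the coverage error of confidence bands for a distribution function when samples drawn without replacement from overlapping sources are merged without linking duplicates. We assume that the variable is continuous and that source membership probabilities are positive, smooth functions of its rank. The estimator is Hartley's, scaled to total mass one, and its Kolmogorov–Smirnov statistic is in general not pivotal. We expand the distribution of this statistic with a remainder of order $N^{-1}$ up to logarithms, where $N$ is the first-stage sample size. The second term is an explicit boundary shift that generalizes Smirnov's correction. We then construct a corrected Gaussian band and a bootstrap band. With $s\ge3$ derivatives, both have coverage error of order at most $N^{-s/(s+2)}$ up to logarithms. In contrast, even the exact quantile of the Gaussian limit gives an error of order $N^{-1/2}$.

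**Key words:** asymptotic expansion, bootstrap, confidence band, data integration.

## 1. Introduction

This paper asks how accurately a confidence band for a distribution function $F$ can be calibrated from merged data. We work in the two-stage model of SAEGUSA (2019, 2020):

- The first stage is an i.i.d. sample $(X_i,D_i)$, $i=1,\dots,N$. Here $X_i$ has distribution function $F$, and $D_i\subset\{1,\dots,J\}$ is the nonempty set of sources containing unit $i$. We call $D_i$ its domain.
- Source $j$ contains $N_j$ units. A simple random sample of $n_j=\lceil p_jN_j\rceil$ of them is drawn without replacement, independently across sources. The number $J$ and the fractions $p_j\in(0,1]$ are fixed.
- Each selected record shows $(X_i,D_i)$. The records are pooled, and records of the same unit are not linked.

SAEGUSA (2020) obtained a band by simulating the Gaussian limit of a weighted empirical process, and proved that its coverage tends to the nominal level. That paper gives no rate. It also points out that no valid bootstrap was known, and that it was unclear how to generate source memberships jointly with $X$. Further first-order theory is in HAN and WELLNER (2021).

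We construct such a bootstrap and show that it is more accurate than the Gaussian limit. Our results require a continuous $F$ and positive, smooth membership probabilities, and they concern the estimator scaled to total mass one. The main step is an expansion which shows that the entire $N^{-1/2}$ term in the distribution of the supremum is a local shift of the boundary. The shift is a ratio of two moments of the sampling weight. It can be removed by a formula or reproduced by a smoothed bootstrap. With enough smoothness, the coverage error of either band is $O(N^{-r})$ for any prescribed $r<1$.

For i.i.d. continuous data the statistic is pivotal, and expansions follow from exact formulas (SMIRNOV, 1944; PELZ and GOOD, 1976). For merged data the limit depends on unknown functions and is in general not Markov. Bootstrap bands in stratified sampling were justified to first order by BICKEL and KRIEGER (1989). Strong approximations and high-dimensional central limit theorems give errors no smaller than $N^{-1/2}$ (KOMLÓS et al., 1975; CHERNOZHUKOV et al., 2016, 2023). KOIKE (2024) obtains higher-order accuracy for maxima of random vectors that have Stein kernels, which indicator functions lack. We know of no earlier result with error $o(N^{-1/2})$ for a non-pivotal Kolmogorov–Smirnov band, even in stratified sampling.

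Our proofs draw on three known ideas. Boundary layers and overshoot corrections appear in KOROLYUK (1959) and SIEGMUND (1979) for random walks, and in GOBET and MENOZZI (2010) for Euler schemes. Cancellation by parity is the mechanism behind the symmetric intervals of HALL (1988). Integration by parts in the positions of jumps follows CARLEN and PARDOUX (1990).

Section 2 gives the expansion, and Section 3 the two bands. Section 4 treats conditional distributions, and Section 5 discusses the scope of the assumptions. The appendix contains the proofs.

## 2. Estimator and its asymptotic expansion

Only domains $d$ with $\nu_d=P(D=d)>0$ are considered, and $\nu^{(j)}=\sum_{d\ni j}\nu_d$ is assumed positive. Following HARTLEY (1962), fix constants $\rho_{dj}>0$, $j\in d$, with $\sum_{j\in d}\rho_{dj}=1$. Let $R_{ij}$ indicate the selection of unit $i$ from source $j$, and put

$$W_i=\sum_{j\in D_i}\rho_{D_ij}R_{ij}\frac{N_j}{n_j},\qquad \mathbb F_N(x,d)=\frac{\sum_iW_iI\{X_i\le x,D_i=d\}}{\sum_iW_i}.$$

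Our estimator is $\mathbb F_N(x)=\sum_d\mathbb F_N(x,d)$, which is the estimator of SAEGUSA (2020) divided by its total mass. Both sums can be accumulated record by record. We write $\hat\nu_d=\mathbb F_N(\infty,d)$.

For continuous $F$, let $U=F(X)$ and

$$q_d(t)=P(D=d\mid U=t),\qquad Q_d(t)=\int_0^tq_d,\qquad P_j=\sum_{d\ni j}\rho_{dj}Q_d .$$

Let $\mathbb G_0$ be the centered Gaussian process on $[0,1]$ with covariance

$$t\wedge u-tu+\sum_j\frac{1-p_j}{p_j}\Big\{\sum_{d\ni j}\rho_{dj}^2Q_d(t\wedge u)-\frac{P_j(t)P_j(u)}{\nu^{(j)}}\Big\},\tag{1}$$

and set $\mathbb G(t)=\mathbb G_0(t)-t\mathbb G_0(1)$. By Theorem 2.2 of SAEGUSA (2020), $\sqrt N(\mathbb F_N-F)$ converges weakly to $\mathbb G\circ F$.

The next term involves moments of the weight. For independent Bernoulli$(p_j)$ variables $b_j$, define

$$m_k(t)=\sum_dq_d(t)\,E\Big(\sum_{j\in d}\frac{\rho_{dj}b_j}{p_j}\Big)^k,\qquad \beta(t)=\frac{m_3(t)}{6\,m_2(t)}.\tag{2}$$

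The expectations are known from the design. The function $\beta$ is bounded, and $\beta\ge1/6$ because $m_1=1$.

**Condition 2.1** (order $s$). *The function $F$ is continuous. Each $q_d$ has $s$ continuous derivatives on $(0,1)$, and for some constant $C_0$,*

$$1/q_d(t)+\sum_{k=1}^s|q_d^{(k)}(t)|\le C_0\{t(1-t)\}^{-C_0}.$$

**Theorem 2.1.** *Assume Condition 2.1 with $s=2$. Let $a$ be a bounded function on $[0,1]$ whose first two derivatives are bounded by $C_0\{t(1-t)\}^{-C_0}$. There is a constant $C$ such that, uniformly for $\lambda$ in compact subsets of $(0,\infty)$,*

$$\begin{aligned}&P\Big(\sqrt N|\mathbb F_N(x)-F(x)|\le\lambda+\frac{a(F(x))}{\sqrt N},\ \text{all }x\Big)\\&\qquad=P\Big(|\mathbb G(t)|\le\lambda+\frac{a(t)+\beta(t)}{\sqrt N},\ \text{all }t\Big)+O\Big(\frac{(\log N)^C}{N}\Big).\end{aligned}$$

For i.i.d. data $\beta=1/6$, which is Smirnov's correction. In general the correction varies along the band. Fix $\alpha\in(0,1)$, and let $\lambda_\alpha$ be the $1-\alpha$ quantile of $\sup|\mathbb G|$.

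**Corollary 2.1.** *Under Condition 2.1 with $s=2$, the coverage of the band $\mathbb F_N\pm\lambda_\alpha/\sqrt N$ exceeds $1-\alpha$ by an amount of exact order $N^{-1/2}$.*

## 3. Confidence bands

Both procedures start from an estimate of the $q_d$ on the rank scale. Let $\tilde Q_d$ be the piecewise linear function on $[0,1]$ through the points $(\mathbb F_N(x),\mathbb F_N(x,d))$, $x\in\mathbb R$. Take a smooth kernel $K$ supported in $[-1,1]$, with integral one and vanishing moments of orders $1,\dots,s-1$. Put

$$h\asymp N^{-1/(s+2)},\qquad \delta=(\log N)^{-2},\qquad K_h=h^{-1}K(\cdot/h).$$

Set $\hat Q_d=K_h*\tilde Q_d$ on $[\delta,1-\delta]$, and extend it linearly to $\hat Q_d(0)=0$ and $\hat Q_d(1)=\hat\nu_d$. The derivatives $\hat q_d$ sum to one. If $h\ge\delta$ or some $\hat q_d$ takes a negative value, use $\hat q_d\equiv\hat\nu_d$ instead.

The **corrected Gaussian band** is computed as follows.

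- Insert $\hat q_d$ in (1) and (2) to obtain $\hat{\mathbb G}$ and $\hat\beta$.
- Let $\hat\lambda$ be the $1-\alpha$ quantile of $\sup|\hat{\mathbb G}|$ given the data.
- Report

$$|F(x)-\mathbb F_N(x)|\le\frac{\hat\lambda}{\sqrt N}-\frac{\hat\beta(\mathbb F_N(x))}{N},\quad\text{all }x.\tag{3}$$

The **bootstrap band** is computed as follows.

- Draw $N$ independent uniform variables $U_i^*$, and assign unit $i$ to domain $d$ with probability $\hat q_d(U_i^*)$.
- Sample from the resulting sources with fractions $p_j$, merge the records, and compute the estimator $\mathbb F_N^*$.
- Let $\lambda^*$ be the $1-\alpha$ quantile of $\sqrt N\sup_{t\in[0,1]}|\mathbb F_N^*(t)-t|$ given the data, and report

$$|F(x)-\mathbb F_N(x)|\le\lambda^*/\sqrt N,\quad\text{all }x.\tag{4}$$

**Theorem 3.1.** *Assume Condition 2.1 with an integer $s\ge3$. For some constant $C$, each of the bands (3) and (4) has coverage probability*

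$$1-\alpha+O\big(N^{-s/(s+2)}(\log N)^C\big).$$

The exponent is $3/5$ for $s=3$ and tends to one as $s$ grows.

Ordinary resampling would not achieve this. For i.i.d. continuous data, $N$ times the Kolmogorov distance in Efron's bootstrap is distributed as the integer part of $N\sup|\mathbb F_N-F|$. By Theorem 2.1, this rounding changes the coverage by an amount of order $N^{-1/2}$ for infinitely many $N$.

## 4. Extension to conditional distributions given discrete variables

Let $\mathcal E$ be a group defined by a discrete variable that appears on every selected record, with $\theta=P(\mathcal E)>0$. Define $F$, $q_d$, $Q_d$ and $P_j$ conditionally on $\mathcal E$, using only the domains that meet $\mathcal E$ with positive probability. Compute $\mathbb F_N$ and $\hat q_d$ from the records in $\mathcal E$.

Replace $\beta$ by $\beta/\theta$. In (1), divide the two terms involving $t\wedge u$ by $\theta$, and keep $\nu^{(j)}$ unconditional. Estimate the joint probabilities of $(D,I_{\mathcal E})$ by weighted frequencies. The bootstrap draws $(D^*,I_{\mathcal E}^*)$ from these frequencies. For units in $\mathcal E$, it then draws $U^*$ with density proportional to $\hat q_{D^*}$.

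**Theorem 4.1.** *With these changes, and with Condition 2.1 imposed conditionally on $\mathcal E$, Theorems 2.1 and 3.1 hold for the conditional distribution function.*

## 5. Example and scope

The first simulation scenario of SAEGUSA (2020) uses a mixture of two beta distributions. There $P(D=d\mid X=x)$ is a positive rational function without poles in $[0,1]$, and the density of $X$ is a polynomial that vanishes only at the endpoints. Hence Condition 2.1 holds for every $s$.

The other two scenarios in that paper are not covered. One has a discrete $X$, and the other has a source defined by an interval of $X$. When $X$ is continuous and recorded exactly, ties would reveal the duplicates, although our procedures need no linking step. Our results are asymptotic and we report no numerical study. We do not claim that the exponent $s/(s+2)$ is optimal.

## APPENDIX

Put $\varepsilon=N^{-1/2}$, $\ell=\log N$ and $\mathcal I=[t_0,t_1]=[\delta,1-\delta]$. We write $\tilde O(u)$ for a quantity bounded by $C\ell^Cu$. An event is *negligible* if its probability is $O(N^{-k})$ for every $k$. The threshold $\lambda$ stays in a compact subset of $(0,\infty)$. We replace $X_i$ by $U_i$, so that $F(t)=t$, and write

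$$Y_d(t)=\sqrt N\{\mathbb F_N(t,d)-Q_d(t)\},\qquad Y=\sum_dY_d.$$

A law $P$ of $(U,D)$ with $U$ uniform, possibly depending on $N$, is *regular* if the $\nu_d$ are bounded away from zero and the following are $\tilde O(1)$:

- $1/q_d$, $q_d'$ and $q_d''$ on $\mathcal I$;
- $1/Q_d(t_0)$ and $1/\{\nu_d-Q_d(t_1)\}$.

An *offset* is a bounded function whose first two derivatives are $\tilde O(1)$ on $\mathcal I$. Sections A.1–A.3 hold uniformly over regular laws and offsets with given constants. This uniformity is needed for the bootstrap.

### A.1. The sampling design

A *class* $c=(d,d')$ consists of the units of domain $d$ selected from exactly the sources in the nonempty set $d'\subset d$. Its limiting proportion and weight are

$$\bar\pi_c=\nu_d\prod_{j\in d'}p_j\prod_{j\in d\setminus d'}(1-p_j),\qquad \bar w_c=\sum_{j\in d'}\rho_{dj}/p_j .$$

Classes with $\bar\pi_c=0$ are empty and are dropped. Let $N\hat\pi_c$ be the size of class $c$, and let $\hat w_c$ be the common value of $NW_i/\sum_kW_k$ in it.

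Given the class sizes, the $U_i$ are independent. In class $c$ they have distribution function $F_c=Q_d/\nu_d$, with density $f_c$. Let $S_c(t)$ count those not exceeding $t$, and set $y_c=\varepsilon(S_c-N\hat\pi_cF_c)$. Divide $\sqrt N(\hat\nu_d-\nu_d)$ into equal parts $\hat\gamma_c$ among the classes of $d$. Then

$$Y_d=\sum_{c\text{ in }d}(\hat w_cy_c+\hat\gamma_cF_c).\tag{5}$$

**Lemma A.1.** *The class sizes are determined by a random vector $\xi$ of fixed dimension with the following properties. Here $\xi'$ denotes the vector of the $S_c(t_0)$, standardized given $\xi$.*

*(i) Outside a negligible event, $(\xi,\xi')$ lies in the cube with sides $[-\ell,\ell]$. On that cube,*

$$(\hat\pi,\hat w)=(\bar\pi,\bar w)+\varepsilon\Gamma_1\xi+\tilde O(\varepsilon^2),\qquad \hat\gamma=\Gamma\xi+\varepsilon\Gamma_2(\xi,\xi)+\tilde O(\varepsilon^2).$$

*The linear maps $\Gamma,\Gamma_1$ and the bilinear map $\Gamma_2$ depend smoothly on $\nu$.*

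*(ii) Suppose that $\Phi$ and its derivatives of each fixed order are $\tilde O(1)$ on the doubled cube. Replacing $(\xi,\xi')$ by a standard normal vector changes the expectation of $\Phi$ over the cube by $\tilde O(\varepsilon)$. If $\Phi$ is even, the change is $\tilde O(\varepsilon^2)$.*

*(iii) There are a standard normal vector $\xi^\circ$ and Brownian bridges $\mathbb B_c$, all independent, such that outside a negligible event*

$$|\xi-\xi^\circ|+\max_c\|y_c-\sqrt{\bar\pi_c}\,\mathbb B_c\circ F_c\|_\infty=\tilde O(\varepsilon).$$

*Proof.* Generate the domain sizes by successive binomial draws. Then take the sources in turn. Earlier draws have cut source $j$ into cells, and its sample is allocated among them by successive hypergeometric draws. Omit deterministic draws, and let $\xi_k$ be the $k$th count, standardized given the earlier ones. The $S_c(t_0)$ are further binomial draws.

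Each count is conditionally distributed as a sum of independent Bernoulli variables (VATUTIN and MIKHAILOV, 1982). While the earlier coordinates lie in $[-2\ell,2\ell]$, its variance $V$ satisfies $1/V=\tilde O(\varepsilon^2)$. Bernstein's inequality gives the first claim of (i).

By induction, each design count divided by $N$ is a smooth function of $(\nu,\varepsilon\xi)$ plus $O(\varepsilon^2)$. The error comes from rounding $n_j$ and from finite population factors, so it is absent for the domain sizes $N_d$. This gives the expansion of $(\hat\pi,\hat w)$.

For $\hat\gamma$, let $n_{dj}$ be the number selected from source $j$ in domain $d$. Then

$$\sum_iW_iI\{D_i=d\}=N_d+\sum_{j\in d}\rho_{dj}\frac{N_j}{n_j}\Big(n_{dj}-\frac{n_jN_d}{N_j}\Big).$$

The last bracket is a sum of martingale differences $\sqrt N\kappa_k\xi_k$, where each $\kappa_k$ is a smooth function of $(\nu,\varepsilon\xi)$ plus $O(\varepsilon^2)$. Hence $\hat\nu$ is a smooth function of $(\nu,\varepsilon\xi)$ plus $\tilde O(\varepsilon^3)$. Taylor's formula completes (i).

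For (ii), multiply $\Phi$ by an even smooth cutoff that equals one on the cube and vanishes off the doubled cube. Given the past, each coordinate satisfies

$$E\phi(\xi_k)=E\phi(\xi_k^\circ)+\tfrac16E\xi_k^3\,E\phi'''(\xi_k^\circ)+O(\|\phi\|_{C^6}/V)$$

(BARBOUR, 1986). The binomial and hypergeometric moment formulas give $E\xi_k^3=\varepsilon\kappa_k'+\tilde O(\varepsilon^2)$ with deterministic $\kappa_k'=\tilde O(1)$. Replace the coordinates from last to first. The total change is $\frac\varepsilon6\sum_k\kappa_k'E\partial_k^3\Phi+\tilde O(\varepsilon^2)$, where the expectations are Gaussian. They vanish when $\Phi$ is even.

For (iii), couple the $\xi_k$ successively by conditional quantiles. The error is $O(\ell^2/\sqrt V)$ on the cube (MASON and ZHOU, 2012). Then apply the theorem of KOMLÓS et al. (1975) within each class, conditionally on the class sizes. □

By (5) and (iii), we may represent the limit process as

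$$\mathbb G=\sum_c\{\bar w_c\sqrt{\bar\pi_c}\,\mathbb B_c\circ F_c+(\Gamma\xi^\circ)_cF_c\}.$$

The $f_c$ are bounded. Brownian tail bounds therefore give the following outside a negligible event:

$$\begin{gathered}y_c\text{ oscillates by }\tilde O(\sqrt u)\text{ on intervals of length }u\ge\varepsilon,\\ Y\text{ and }\mathbb G\text{ oscillate by at most }\lambda/8\text{ on intervals of length }2\delta.\end{gathered}\tag{6}$$

Both $Y$ and $\mathbb G$ vanish at $0$ and $1$. Crossings outside $[2\delta,1-2\delta]$ are thus negligible.

Finally, $H(\lambda)=P(\sup|\mathbb G|\le\lambda)$ is log-concave, lies strictly between $0$ and $1$, and tends to $1$. Its difference quotients are therefore bounded above and away from zero on compact subsets of $(0,\infty)$.

### A.2. The limiting diffusion

Keeping the classes as separate coordinates makes the process Markov. Let $\pi_c,w_c$ lie in a compact subset of $(0,\infty)$, let $\gamma_c\in\mathbb R$, and write $Z=\sum_cz_c$. The process $z_c^\circ=w_c\sqrt{\pi_c}\,\mathbb B_c\circ F_c+\gamma_cF_c$ has generator

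$$\mathcal L=\sum_cf_c(t)\Big\{\frac{\pi_cw_c^2}{2}\partial_c^2+g_c\partial_c\Big\},\qquad g_c=\frac{\gamma_c-z_c}{1-F_c(t)}.$$

At the *limit parameters* $(\pi,w,\gamma)=(\bar\pi,\bar w/\lambda,\Gamma\xi^\circ/\lambda)$ we have $Z^\circ=\mathbb G/\lambda$.

Let $\Omega=\{z:|Z|<1\}$. Write $u\in\mathcal H^k$ if, for every $M\ge1$, the parabolic Hölder norm of $u$ of order $k$ on $\mathcal I\times(\bar\Omega\cap\{|z|\le M\})$ is at most $C(\ell+M+|\gamma|)^C$. Call $u$ *flat* if it vanishes on $\{t=t_1,|Z|\ge3/4\}$ together with its derivatives of parabolic order below $k$.

**Lemma A.2.** *Let $k\in\{1/2,3/2,5/2\}$, and let $\Theta\in\mathcal H^k$ and $u_0\in\mathcal H^{k+2}$ be flat. Consider the equation $(\partial_t+\mathcal L)u=\Theta$, with $u=u_0$ on the faces $Z=\pm1$ and at $t_1$. It has a unique solution of polynomial growth. This solution is flat and belongs to $\mathcal H^{k+2}$.*

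*Proof.* We use the Schauder theory of LADYŽENSKAJA et al. (1968, Theorems IV.5.2 and IV.10.1). For a uniformly parabolic operator with bounded Hölder coefficients of order $k$ and compatible data, it provides a solution of order $k+2$. It also bounds the local norm of the solution by its supremum and the local norms of the data. Flatness gives compatibility.

First truncate the drift and the data at large $|z|$. The drift points toward $\gamma$, so the Feynman–Kac formula bounds $|u|$ by a polynomial in $\ell+|z|+|\gamma|$, uniformly in the truncation.

Near a given $(t,z)$, make the diffusion matrix at time $t$ the identity by a linear change of coordinates. Then rescale a parabolic cylinder of radius $(\ell+|z|+|\gamma|)^{-C}$ to unit size. For large $C$, regularity of $P$ makes the ellipticity and Hölder constants absolute. At most one face, a hyperplane, meets the cylinder. The local estimate applies, and scaling back costs a polynomial factor.

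Compactness removes the truncation. Itô's formula gives uniqueness, and the equation gives flatness. □

Fix an even smooth $\chi$ that equals one on $[-1/2,1/2]$ and vanishes off $(-3/4,3/4)$. Let $v\in\mathcal H^{9/2}$ be the solution for $\Theta=0$ and $u_0=\chi(Z)$. For one fixed $c$, put $A=\mp\partial_cv$ near the face $Z=\pm1$. Then

$$v=(1-|Z|)A+\tilde O\big((1-|Z|)^2\big)\tag{7}$$

near the faces. Here and below we suppress polynomial factors in $|z|+|\gamma|$. They are harmless, since this quantity has polynomially bounded moments and is $\tilde O(1)$ outside a negligible event.

For an offset $b$, let $v^b\in\mathcal H^{7/2}$ solve the homogeneous equation with terminal value zero and value $bA/\lambda$ on both faces. At the limit parameters, define

$$H_0(\lambda,P)=E[\chi(Z^\circ)v(t_0,z^\circ)],\qquad H_1(\lambda,P;b)=E[\chi(Z^\circ)v^b(t_0,z^\circ)],$$

where $z^\circ$ is evaluated at $t_0$ and the expectation includes $\xi^\circ$.

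Lemma A.2, applied to difference quotients, shows that these solutions are smooth in $(\pi,w,\gamma)$, with derivatives in the same classes. The coefficients are smooth in $z$, so interior estimates bound all spatial derivatives on $\{|Z|\le3/4\}$. The same holds for the function $v_1$ below. We extend all solutions across the faces with the same bounds.

### A.3. The boundary layer and the expansion

Put $M_k(t)=\sum_c\pi_cf_c(t)w_c^k$ and $\varrho=M_3/(3M_2)$. At the limit parameters, $\varrho=2\beta/\lambda$. Define

$$\mathcal A_tB(r)=\sum_c\pi_cf_c(t)\{B(r-w_c)-B(r)+w_cB'(r)\}.$$

**Lemma A.3.** *There is a function $B_t$, Lipschitz on $[0,\infty)$, with $B_t(r)=-r-\varrho(t)$ for $r<0$ and $\mathcal A_tB_t=0$ for almost every $r>0$. For $r>0$ it satisfies $|B_t|+|B_t'|\le Ce^{-r/C}$, and for $r\le2\ell^2$ it satisfies $\partial_tB_t=\tilde O(1)$.*

*Proof.* Consider the probability density $e_t(u)=M_1^{-1}\sum_c\pi_cf_cI\{0\le u<w_c\}$. Its mean is $\mu=M_2/(2M_1)$ and its second moment is $M_3/(3M_1)$. Its renewal function satisfies $\mathcal U=I\{r\ge0\}+e_t*\mathcal U$. Differentiating gives $\mathcal A_t\mathcal U=0$ for almost every $r>0$. Set $B_t=\mu\mathcal U-r-\varrho$.

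By Wald's identity, $B_t(r)+\varrho$ is the mean overshoot of level $r$ by the renewal process. The stationary mean overshoot is $M_3/(6M_1\mu)=\varrho$.

The density $e_t$ vanishes beyond $\max w_c$ and is at least $1/\max w_c$ on $[0,\min w_c)$. Two copies of the renewal process can therefore be made to meet within each stretch of some fixed length, with probability bounded below. Coupling with the stationary process gives the exponential bound on $B_t$. The equation gives it for $B_t'$.

Finally, $\partial_t\mathcal U$ is the convolution of $\partial_te_t$ with two copies of the renewal measure, evaluated on $[0,r]$. Since $\mathcal U(r)\le C(1+r)$, the last claim follows. □

*Proof of Theorem 2.1.* We prove that for regular $P$ and offsets $a,b$,

$$P(|Y|\le\lambda+\varepsilon a\text{ on }[0,1])=H_0(\lambda,P)+\varepsilon H_1(\lambda,P;a+\beta)+\tilde O(\varepsilon^2),\tag{8}$$

$$P(|\mathbb G|\le\lambda+\varepsilon b\text{ on }[0,1])=H_0(\lambda,P)+\varepsilon H_1(\lambda,P;b)+\tilde O(\varepsilon^2).\tag{9}$$

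The theorem follows with $b=a+\beta$.

*Step 1: the generator.* Condition on $\xi$ in the cube, and take $(\pi,w,\gamma)=(\hat\pi,\hat w/\lambda,\hat\gamma/\lambda)$. Put $z_c=w_cy_c+\gamma_cF_c$, so that $Z=Y/\lambda$. Coordinate $c$ jumps by $\varepsilon w_c$ at rate

$$\Lambda_c=\frac{(N\pi_c-S_c)f_c}{1-F_c}=f_c\Big\{\frac{\pi_c}{\varepsilon^2}+\frac{g_c-\gamma_c}{\varepsilon w_c}\Big\}.$$

Between jumps it moves with velocity $f_c(\gamma_c-\pi_cw_c/\varepsilon)$. With $\mathbf e_c$ the unit vectors, the generator is

$$\mathcal L_Nu=\sum_c\big[f_cg_c\partial_cu+\Lambda_c\{u(z+\varepsilon w_c\mathbf e_c)-u(z)-\varepsilon w_c\partial_cu\}\big].$$

Taylor's formula gives $\mathcal L_Nv=\mathcal Lv+\varepsilon\mathcal Mv+\tilde O(\varepsilon^2)$, where

$$\mathcal M=\sum_cf_c\Big\{\frac{\pi_cw_c^3}{6}\partial_c^3+\frac{w_c(g_c-\gamma_c)}2\partial_c^2\Big\}.$$

Let $\tau$ be the first time in $\mathcal I$ at which $|Z|>1+\varepsilon a/\lambda$. The scaled distance to the upper boundary is $r=(1-Z)/\varepsilon+a/\lambda$. It jumps by $-w_c$, and otherwise increases at speed $\varepsilon^{-2}M_1+\tilde O(\varepsilon^{-1})$. Here $M_1$ and $M_2$ are bounded away from zero. Thus the upper boundary is crossed only by a jump, and the lower one only continuously.

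*Step 2: an approximate solution.* Let $v_1\in\mathcal H^{7/2}$ solve $(\partial_t+\mathcal L)v_1=-\mathcal Mv$ with terminal value zero and

$$v_1=(a/\lambda+\varrho)A\ \text{ on }Z=1,\qquad v_1=(a/\lambda)A\ \text{ on }Z=-1.$$

Let $\tilde B_t$ be $B_t$ cut off smoothly between $r=\ell^2$ and $r=2\ell^2$. Set

$$u=v+\varepsilon v_1+\varepsilon A\tilde B_t(r).$$

At $t_1$ we have $u=\chi(Z)$. At an upper exit, (7) gives

$$u=\varepsilon A\{(r-a/\lambda)+(a/\lambda+\varrho)+(-r-\varrho)\}+\tilde O(\varepsilon^2)=\tilde O(\varepsilon^2).$$

At a lower exit, $v$ and $\varepsilon v_1$ cancel to the same order.

Inside $\Omega$ we have $(\partial_t+\mathcal L_N)(v+\varepsilon v_1)=\tilde O(\varepsilon^2)$. Within distance $O(\varepsilon)$ outside $\Omega$, it is $\tilde O(\varepsilon)$. The formulas for the rates and velocities give

$$(\partial_t+\mathcal L_N)(\varepsilon A\tilde B_t)=\varepsilon^{-1}A\,\mathcal A_t\tilde B_t+\tilde O(1)I\{r\le3\ell^2\}.$$

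By Lemma A.3, the first term on the right is smaller than any power of $\varepsilon$. Hence, before $\tau$,

$$(\partial_t+\mathcal L_N)u=\tilde O(\varepsilon^2)+\tilde O(\varepsilon)I\{|Z|\ge1\}+\tilde O(1)I\{r\le3\ell^2\}.\tag{10}$$

*Step 3: time spent near the boundary.* For $t\in\mathcal I$, every atom of the binomial variable $S_c(t)$ has mass $\tilde O(\varepsilon)$. So the expected time before $\tau$ with $|Z|\ge1$ is $\tilde O(\varepsilon)$.

For the last term of (10), apply $\partial_t+\mathcal L_N$ to $-\varepsilon^2(3\ell^2-r)_+^2$. The result is $-M_2+\tilde O(\varepsilon)$ when $r\le3\ell^2$, and is nonpositive otherwise. By Dynkin's formula, the expected time before $\tau$ with $r\le3\ell^2$ is $O(\varepsilon^2\ell^4)$.

Dynkin's formula also applies to $u$, which is absolutely continuous along the path between jumps up to $\tau$. We obtain

$$E[\chi(Z(t_0))\chi(Z(t_1));\tau>t_1\mid\xi]=E[\chi(Z(t_0))(v+\varepsilon v_1)(t_0,z(t_0))\mid\xi]+\tilde O(\varepsilon^2).\tag{11}$$

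By (6), the average of the left side differs negligibly from the probability in (8).

*Step 4: parity.* Under $(z,\gamma)\mapsto(-z,-\gamma)$, the functions $v$, $A$ and $v^b$ are even, and $\mathcal Mv$ is odd. At $(\pi,w)=(\bar\pi,\bar w/\lambda)$, the difference $v_1-v^{a+\beta}$ has source $-\mathcal Mv$ and values $\pm\beta A/\lambda$ on $Z=\pm1$. By uniqueness it is odd.

We have $z_c(t_0)=w_c\{\pi_cF_c(1-F_c)\}^{1/2}\xi_c'+\gamma_cF_c$, with $F_c$ evaluated at $t_0$. Expand the integrand on the right of (11) around the parameters $(\bar\pi,\bar w/\lambda,\Gamma\xi/\lambda)$, using Lemma A.1(i). As a function of $(\xi,\xi')$ it becomes

$$\Phi_0+\varepsilon\Phi_1+\varepsilon\Phi_2+\tilde O(\varepsilon^2).$$

The functions $\Phi_0=\chi v$ and $\Phi_1=\chi v^{a+\beta}$ are even. The function $\Phi_2$ is the sum of three odd terms:

- $\chi\,(v_1-v^{a+\beta})$;
- the even derivative of $\chi v$ in $(\pi,w)$, multiplied by a linear function of $\xi$;
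- the odd derivative of $\chi v$ in $\gamma$, multiplied by a quadratic form in $\xi$.

Lemma A.1(ii) now gives (8).

For (9), apply Itô's formula to $v+\varepsilon v^b$ along $z^\circ$. By (7) the exit value is $\tilde O(\varepsilon^2)$. The drift vanishes in $\Omega$. Outside $\Omega$ it is $\tilde O(\varepsilon)$, and the expected time spent there before exit is $\tilde O(\varepsilon)$. □

*Proof of Corollary 2.1.* By Theorem 2.1 with $a=0$, the coverage lies between $H(\lambda_\alpha+\varepsilon/6)$ and $H(\lambda_\alpha+\varepsilon\sup\beta)$, up to $\tilde O(\varepsilon^2)$. The bounds on the difference quotients of $H$ finish the proof. □

### A.4. Expansion of the critical values

From now on $P$ is the true law, $\hat P$ is the law defined by the $\hat q_d$, and

$$\Delta=\varepsilon^2h^{-2}\asymp h^s\asymp N^{-s/(s+2)}.$$

**Lemma A.4.** *Let $P^\dagger$ be regular, and let $\eta$ be at most a negative power of $N$. Suppose that $|\lambda^\dagger-\lambda|$, $|\nu^\dagger-\nu|$, $|Q_d^\dagger(t_0)-Q_d(t_0)|$ and $\|q_d^\dagger-q_d\|_{C^{1/4}(\mathcal I)}$ are $\tilde O(\eta)$. Then*

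$$H_0(\lambda^\dagger,P^\dagger)-H_0(\lambda,P)=(\lambda^\dagger-\lambda)\partial_\lambda H_0(\lambda,P)+\sum_d\int_0^1\psi_d(q_d^\dagger-q_d)+\tilde O(\eta^2).$$

*The functions $\psi_d$ depend only on $(N,\lambda,P)$, are $\tilde O(1)$, and are constant on each side of $\mathcal I$. The derivative $\partial_\lambda H_0(\lambda,P)$ is bounded away from zero. Moreover,*

$$H_1(\lambda^\dagger,P^\dagger;\beta^\dagger)-H_1(\lambda,P;\beta)=\tilde O(\eta).$$

*Proof.* Use the same normal variables for both laws. We have

$$(\partial_t+\mathcal L^\dagger)(v^\dagger-v)=-(\mathcal L^\dagger-\mathcal L)v,$$

so Lemma A.2 with $k=1/2$ gives $(v^\dagger-v)/\eta\in\mathcal H^{5/2}$. We may therefore replace $\mathcal L^\dagger$ by $\mathcal L$ on the left, with error $\tilde O(\eta^2)$. If $\tau^\circ$ is the exit time from $\Omega$, this gives

$$(v^\dagger-v)(t_0,z)=E_{t_0,z}\int_{t_0}^{\tau^\circ\wedge t_1}(\mathcal L^\dagger-\mathcal L)v\,dt+\tilde O(\eta^2).$$

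The coefficients of $\mathcal L$ at time $t$ are smooth functions of $(\lambda,\nu,Q(t),q(t))$. The starting point $z^\circ(t_0)$ is a smooth function of $(\lambda,\nu,Q(t_0))$. Linearize both, and write $\nu_d$ and $Q_d(t)$ as integrals of $q_d$. This gives the expansion. The bound on $\psi_d$ follows from the bounds on the first two derivatives of $v$.

By (9), $H_0=H+\tilde O(\varepsilon^2)$, and we also have $\partial_\lambda^2H_0=\tilde O(1)$. A difference quotient over an interval of length $\varepsilon$ gives the lower bound on $\partial_\lambda H_0$.

Finally, the difference of the two solutions that define $H_1$ has source and boundary values $\tilde O(\eta)$. The Feynman–Kac formula gives the last claim. □

Call $L=\sum_c\int\phi_c\,dy_c+l\cdot\xi$ *admissible* if $\phi_c$ and $l$ are deterministic and

$$|l|+\|\phi_c'\|_\infty=\tilde O(h^{-1}),\qquad\|\phi_c''\|_\infty=\tilde O(h^{-2}).$$

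**Lemma A.5.** *Outside a negligible event, $\hat P$ is regular and satisfies the assumptions of Lemma A.4 with $\eta=\varepsilon h^{-3/4}$. For some admissible $L$, also outside a negligible event,*

$$\sum_d\int\psi_d(\hat q_d-q_d)=\varepsilon L+\tilde O(\Delta).$$

*Proof.* For $u$ within $h$ of $\mathcal I$, choose $t$ with $\mathbb F_N(t)=u+O(\varepsilon^2)$. Then $t=u+\tilde O(\varepsilon)$ and

$$\tilde Q_d(u)-Q_d(u)=\varepsilon\{Y_d(t)-q_d(t)Y(t)\}+\tilde O(\varepsilon^2).$$

By (6), this is $\tilde O(\varepsilon)$ and oscillates by $\tilde O(\varepsilon\sqrt h)$ on intervals of length $2h$. Convolution with derivatives of $K_h$ gives

$$(\hat q_d-q_d)^{(k)}=\tilde O(\varepsilon h^{-1/2-k}+h^{s-k})\quad\text{on }\mathcal I,\qquad k=0,1,2.$$

Since $s\ge3$, we have $\varepsilon h^{-5/2}=O(1)$. Also $\hat Q_d-Q_d=\tilde O(\varepsilon)$ on $\mathcal I$. Hence the $\hat q_d$ are positive and $\hat P$ is regular. Interpolation between $k=0$ and $k=1$ gives the stated $\eta$.

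Extend $\psi_d$ by constants, and put $\varphi_d(u)=\int\psi_d(t)K_h(t-u)\,dt$. Then $\varphi_d^{(k)}=\tilde O(h^{-k})$, and $\varphi_d'$ vanishes farther than $h$ from $\mathcal I$. Because $\psi_d$ is constant on each side of $\mathcal I$,

$$\int\psi_d\hat q_d=\int\varphi_d\,d\tilde Q_d,\qquad\int\psi_dq_d=\int\varphi_d\,dQ_d+\tilde O(h^s).$$

The jumps of $\mathbb F_N$ are $O(\varepsilon^2)$, so

$$\int\varphi_d\,d\tilde Q_d=\int\varphi_d(t+\varepsilon Y(t))\,\mathbb F_N(dt,d)+\tilde O(\varepsilon^2/h).$$

Taylor's formula now yields

$$\int\psi_d(\hat q_d-q_d)=\varepsilon\int\varphi_d\,dY_d+\varepsilon\int\varphi_d'q_dY\,dt+\varepsilon^2\int\varphi_d'Y\,dY_d+\tilde O(\Delta).$$

Given $\xi$, use (5) to split the last integral into constants, normalized centered sums, and normalized degenerate V-statistics of order two. All kernels are $\tilde O(1/h)$. By Hoeffding's inequality and the exponential inequality for bounded degenerate kernels (GINÉ et al., 2000), the integral is $\tilde O(1/h)$ outside a negligible event.

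The second integral equals $\int\big(\int_u^1\varphi_d'q_d\big)\,dY(u)$. In the first two terms, use (5) and replace $\hat w$ by $\bar w$ and $\hat\gamma$ by $\Gamma\xi$. This costs $\tilde O(\varepsilon^2/h)$ and leaves $\varepsilon L$ with $L$ admissible. □

### A.5. A threshold that depends on the data

The critical value fluctuates on the scale $\varepsilon$ and is dependent on the statistic. The next lemma shows that this has no effect of order $\varepsilon$ on coverage.

For an offset $a$, put $T=\sup_t\{|Y(t)|-\varepsilon a(t)\}$. By (6), we may take $a$ continuous and constant on each side of $\mathcal I$.

**Lemma A.6.** *For admissible $L$, we have $P(T\le\lambda+\varepsilon L)=P(T\le\lambda)+\tilde O(\Delta)$.*

*Proof.* Let $k_\delta$ be a smooth probability kernel of bandwidth $\delta$, and set $\bar Y=k_\delta*Y$, with $Y=0$ off $[0,1]$. Let $\sigma$ be smooth and odd, with $\sigma=1$ on $[\lambda/2,\infty)$. Let $\vartheta$ be a smooth cutoff supported inside $\mathcal I$ and equal to one on $[2\delta,1-2\delta]$. Given $\xi$, define a vector field on the positions of the selected units by

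$$\Xi=\vartheta\,\sigma(\bar Y),\qquad\mathcal V=\varepsilon\sum_i\Xi(U_i)\frac{\partial}{\partial U_i}.$$

Let $c(i)$ be the class of unit $i$. Since $\partial\bar Y(t)/\partial U_i=-\varepsilon\hat w_{c(i)}k_\delta(t-U_i)$, integration by parts gives $E[\mathcal V\Psi]=-E[\Psi\mathcal S]$ for Lipschitz $\Psi$, where

$$\mathcal S=\sum_c\int\frac{(\Xi f_c)'}{f_c}\,dy_c-k_\delta(0)\int\vartheta\,\sigma'(\bar Y)\,d\mathbb F_N .$$

In the first term we used $\int(\Xi f_c)'\,dt=0$. Another integration by parts shows that $\mathcal S=\tilde O(1)$ outside a negligible event. Every variable below has moments bounded by powers of $N$, so negligible events may be ignored.

The statistic $T$ is Lipschitz in the $U_i$. Suppose that $T=\lambda+o(1)$ and (6) holds. Then the supremum is attained at some $U_i\in[2\delta,1-2\delta]$, as a value or a left limit, and $\Xi(U_i)$ is the sign of $Y$ there. While the order of the points is unchanged, $Y(U_i)$ and $Y(U_i-)$ are constants minus $\sqrt NU_i$. Hence

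$$\mathcal VT=-1+\tilde O(\varepsilon^2)$$

almost everywhere on this event. Also, $L$ and $\mathcal VL$ are $\tilde O(1/h)$.

Let $\Upsilon$ decrease smoothly from one to zero on $[0,N^{-2}]$. For $0\le\omega\le\varepsilon$, put

$$R=\Upsilon(T-\omega L-\lambda),\qquad\dot R=-\Upsilon'(T-\omega L-\lambda)\ge0.$$

The preceding bounds give $\mathcal VR=\dot R\,\{1+\tilde O(\varepsilon/h)\}$. Integration by parts with $\Psi=R$ then gives $E\dot R=\tilde O(1)$. With $\Psi=LR$ it gives

$$\frac d{d\omega}ER=E[L\dot R]=-E[R(\mathcal VL+L\mathcal S)]+\tilde O(\varepsilon h^{-2}).\tag{12}$$

Integrating by parts against the empirical processes, we find

$$\mathcal VL=\sum_c\bar\pi_c\int\Xi\phi_c'f_c\,dt+\tilde O(\varepsilon h^{-2}),\qquad L=l\cdot\xi-\sum_c\int\phi_c'y_c\,dt,$$

$$\mathcal S=-\sum_c\int\Big\{\frac{(\Xi f_c)'}{f_c}\Big\}'y_c\,dt-k_\delta(0)\int\vartheta\,\sigma'(\bar Y)\,dt+\tilde O(\varepsilon).$$

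Within these errors we may compute $\bar Y$ from (5) with $\bar w$ and $\Gamma\xi$. Then $\Xi$, $L$ and the main term of $\mathcal VL$ are odd functionals of $(y,\xi)$, while the main term of $\mathcal S$ is even. Consequently,

$$\mathcal VL+L\mathcal S=\mathcal O(y,\xi)+\tilde O(\varepsilon h^{-2})$$

for an odd functional $\mathcal O$. On balls of radius $\tilde O(1)$ in the supremum norm, both $\mathcal O$ and its Lipschitz constant are $\tilde O(1/h)$.

Now replace $(y,\xi)$ by its Gaussian version from Lemma A.1(iii). This changes $\mathcal O$ by $\tilde O(\varepsilon/h)$. The variable $R$ equals $I\{\sup|\mathbb G|\le\lambda\}$ unless $\sup|\mathbb G|$ is within $\tilde O(\varepsilon/h)$ of $\lambda$, and this has probability $\tilde O(\varepsilon/h)$. By symmetry, the Gaussian expectation of $\mathcal O\,I\{\sup|\mathbb G|\le\lambda\}$ is zero. Thus (12) is $\tilde O(\varepsilon h^{-2})$.

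Integrating over $\omega\in[0,\varepsilon]$ gives an error $\tilde O(\Delta)$. To remove $\Upsilon$, use the thresholds $\lambda$ and $\lambda-N^{-2}$. By (8), moving the threshold by $N^{-2}$ changes $P(T\le\lambda)$ by $\tilde O(\varepsilon^2)$. □

*Proof of Theorem 3.1.* We treat both bands together.

- For (3), put $a=-\beta$, $b=\hat b=0$ and $\tilde\lambda=\hat\lambda$.
- For (4), put $a=0$, $b=\beta$, $\hat b=\hat\beta$ and $\tilde\lambda=\lambda^*$.

Let $\lambda_N=\lambda_\alpha+\tilde O(\varepsilon)$ solve $H_0(\lambda,P)+\varepsilon H_1(\lambda,P;b)=1-\alpha$.

Outside a negligible event $\hat P$ is regular, so (8) and (9) apply to it. The conditional distribution function that defines $\tilde\lambda$ is therefore

$$H_0(\lambda,\hat P)+\varepsilon H_1(\lambda,\hat P;\hat b)+\tilde O(\varepsilon^2),$$

uniformly near $\lambda_\alpha$. With $\eta=\varepsilon h^{-3/4}$, Lemmas A.4 and A.5 first give $\tilde\lambda-\lambda_N=\tilde O(\eta)$. A second application gives

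$$(\tilde\lambda-\lambda_N)\,\partial_\lambda H_0(\lambda_N,P)+\sum_d\int\psi_d(\hat q_d-q_d)=\tilde O(\eta^2+\varepsilon\eta).$$

Both $\eta^2$ and $\varepsilon\eta$ are at most $\Delta$. By Lemma A.5, $\tilde\lambda=\lambda_N+\varepsilon L+\tilde O(\Delta)$ with $L$ admissible.

For (3) we also have $\hat\beta(\mathbb F_N(t))-\beta(t)=\tilde O(\eta)$ on $[2\delta,1-2\delta]$, and crossings elsewhere are negligible. In both cases, up to negligible terms, the coverage thus lies between the two probabilities

$$P(T\le\lambda_N\pm C\ell^C\Delta+\varepsilon L).$$

By Lemma A.6 and (8), each equals $1-\alpha+\tilde O(\Delta)$. □

*Proof of Theorem 4.1.* Start the construction in Lemma A.1 from the cells of $(D,I_{\mathcal E})$, and keep only the classes inside $\mathcal E$. Identity (5) and Lemma A.1 hold as before, with $\nu$ replaced by the vector of cell probabilities.

The normalized weights are now divided by $\theta$. At the limit parameters, $M_k=\theta^{1-k}m_k/\lambda^k$, and hence $\varrho=2\beta/(\theta\lambda)$. The covariance of the limit follows from that of the sub-distribution function in Section 4 of SAEGUSA (2020) by the delta method.

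Sections A.2–A.5 then apply with one addition. The expansion in Lemma A.4 gains a linear term in the cell probabilities. The errors in their weighted estimates are $\varepsilon$ times a linear function of $\xi$, plus $\tilde O(\varepsilon^2)$. This changes only the vector $l$ in the admissible statistic. □
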